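# Perturbation Analysis of ObSTP at Order 2s: Convergence Rate and Range of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oblique subspace thresholding pursuit (ObSTP) with weight $\mu$ is known to converge under a restricted biorthogonality condition of order $3s$. We prove a perturbation bound that uses only the constant $\theta=\theta_{2s}$. At $\mu=1$ it holds for $\theta\le 2/5$, and no bound above $1/2$ suffices. For fixed $\mu>0$ and $\theta\to0$, the worst-case linear rate over all matrix pairs and dimensions is $(1+O(\theta))\sqrt{1+\max(\mu,1/\mu)^2}\,\theta^2$. For $\mu\ne1$, the earlier factor was of first order in the biorthogonality constant. As $\theta\to0$, the largest weight that guarantees recovery has exact order $\theta^{-2}$, where the earlier range had order $\theta_{3s}^{-1}$. Under a stronger condition ($\theta\le0.26$ when $\mu=1$), noiseless $s$-sparse signals are recovered in $\lceil s/2\rceil$ iterations, and this number is optimal.

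**Keywords:** Compressed sensing, oblique subspace thresholding pursuit, restricted biorthogonality property, worst-case rate, perturbation

## I. Introduction

Compressed sensing asks for a sparse or nearly sparse vector $x\in\mathbb R^N$, given

$$y=\Phi x+\omega ,$$

where $\Phi\in\mathbb R^{m\times N}$ and $\omega$ is noise. Greedy methods such as subspace pursuit (SP) [2] and hard thresholding pursuit (HTP) [3] are usually analyzed through the following constant. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1.** The restricted isometry constant $\delta_k(\Phi)$ is the least $\delta$ such that $\big|\|\Phi z\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $k$-sparse $z$.

For anisotropic measurements, Lee, Bresler and Junge [4] replaced $\Phi^*$ in these algorithms by a second matrix $\tilde\Phi^*$. They introduced the restricted biorthogonality property (RBOP) and obtained, for example, the condition $\theta_{3s}<0.325$ for oblique SP.

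**Definition 2** ([4]). The constant $\theta_k=\theta_k(\tilde\Phi^*\Phi)$ is the largest norm of a principal submatrix of $I-\tilde\Phi^*\Phi$ of size at most $k$. If $\tilde\Phi=\Phi$, then $\theta_k=\delta_k$.

Song, Xia and Liu [5] added to SP a thresholding step with weight $\mu$, which gives subspace thresholding pursuit (STP). Y. Liu [1] proposed the oblique version ObSTP. These two papers are the closest to the present one. Both bound the error after $n$ iterations by $\rho_0^n$ times the signal norm plus a perturbation term, where

$$\rho_0=\frac{2\vartheta(|\mu-1|+\mu\vartheta)\sqrt{1+2\vartheta^2}}{1-\vartheta^2}<1,\qquad \vartheta=\theta_{3s}. \tag{1}$$

At $\mu=1$ this means $\vartheta<0.5340\ldots$. In general it forces $\mu<1+1/(2\vartheta)$, which is restrictive because the experiments in [5] favor weights near $2.5$ or $3$. Conditions of order $2s$ are known for related isotropic algorithms, such as $\delta_{2s}<1/3$ for HTP with a tuned step [3, 6]. Those proofs use the decrease of $\|y-\Phi x^n\|$, which is unavailable for oblique projections.

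We lower the order for ObSTP to $2s$ and show that the contraction factor is quadratic in $\theta_{2s}$ for every fixed weight. For small $\theta_{2s}$, examples match the leading constant of the rate, the order of the largest weight, and the number of iterations. Except for the iteration count, optimality is claimed over all pairs $(\Phi,\tilde\Phi)$, and not within the subclass $\tilde\Phi=\Phi$.

Section II describes the algorithm and Section III states the results. Section IV evaluates the conditions numerically, and Section V concludes. The proofs are in Section VI.

## II. Preliminaries

For an index set $J$, the vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere, and $\mathbf 1_J$ is the indicator vector. The coordinate vectors are $\mathbf e_i$. Let $\Gamma$ index $s$ largest entries of $x$ in modulus. Put

$$\omega_1=y-\Phi x_\Gamma,\qquad \xi=\tilde\Phi^*\omega_1,\qquad \varepsilon=\max_{|J|\le2s}\|\xi_J\| .$$

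Then $\varepsilon\le\sqrt{1+\delta_{2s}(\tilde\Phi)}\,\|\omega_1\|$, so bounds in terms of $\varepsilon$ imply bounds of the type in [1]. Let $\sigma_k$ be the norm of $x_\Gamma$ after its $k$ largest entries are deleted, with $\sigma_k=0$ for $k\ge s$.

**Definition 3.** The *residual* of $z$ is $\tilde\Phi^*(y-\Phi z)$. The *oblique fit* on $J$ is the vector supported in $J$ whose residual vanishes on $J$.

This is the oblique projection step of [4], in the form used in the proof in [1]. The fit exists and is unique if $\theta_{|J|}<1$.

**Algorithm 1 (ObSTP [1]).** Start from $\Gamma^0=\varnothing$ and $x^0=0$. For $n\ge1$:

1. Let $\Delta^n$ index $s$ largest entries of the residual of $x^{n-1}$.
2. Set $W^n=\Gamma^{n-1}\cup\Delta^n$.
3. Let $\tilde x^n$ be the oblique fit on $W^n$.
4. Let $U^n\subseteq W^n$ index $s$ largest entries of $\tilde x^n$.
5. Set $u^n=(\tilde x^n)_{U^n}$.
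6. Let $\Gamma^n$ index $s$ largest entries of $v^n=u^n+\mu\tilde\Phi^*(y-\Phi u^n)$.
7. Let $x^n$ be the oblique fit on $\Gamma^n$.

Entries are compared in modulus. All results hold however ties are broken.

## III. Main Results

For $\mu>0$ and $0<\theta<1$, define

$$\nu=\max(\mu,1/\mu),\qquad\kappa=\sqrt{1+\nu^2},\qquad \lambda=\kappa\theta(1+3\theta)+\frac{2(\nu-1)\theta^2}{1-\theta}.$$

**Theorem 1.** Let $\mu>0$, $0<\theta\le2/5$ and $\theta_{2s}\le\theta$. The following hold for all $n\ge1$.

(a) If $\rho:=\sqrt2\,\theta(1+\theta)\lambda<1$, then
$$\|x_\Gamma-x^n\|\le\rho^n\|x_\Gamma\|+\frac{22\nu}{1-\rho}\,\varepsilon .$$

(b) If $\lambda\le1/6$, then with $\rho_*:=\theta(1+2\theta)\lambda/(1-3\lambda)$,
$$\|x_\Gamma-x^n\|\le2\rho_*^n\|x_\Gamma\|+72\nu\varepsilon .$$

(c) If $\lambda\le2/3$, then
$$\|x_\Gamma-x^n\|\le1.1\,\sigma_{2n}+270\nu\varepsilon .$$
In particular, an $s$-sparse $x$ is then recovered from $y=\Phi x$ within $\lceil s/2\rceil$ iterations.

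A *$\theta$-instance* consists of a sparsity $s$, a pair $(\Phi,\tilde\Phi)$ of any dimensions with $\theta_{2s}\le\theta$, an $s$-sparse $x\neq0$, and $y=\Phi x$.

**Theorem 2.**

(a) For each $\mu>0$ there are $c,\theta_0>0$ such that, for all $0<\theta\le\theta_0$ and $n\ge1$, some $\theta$-instance satisfies
$$\|x-x^n\|\ge\sqrt2\,\big((1-c\theta)\kappa\theta^2\big)^n\|x\| .$$

(b) Let $0<\theta\le2/5$. If $\sqrt2\mu\theta^2>1$, some $\theta$-instance has $\|x-x^1\|\ge(1-\theta^2)\|x\|$. If $\mu\theta^2\sqrt{1-\theta^2}>1$, then on some $\theta$-instance ObSTP cycles and never recovers $x$.

(c) For all $s\ge1$, $\mu>0$ and $0<\theta<1$, some $\theta$-instance with this sparsity and $\tilde\Phi=\Phi$ has $\|x-x^n\|=\sigma_{2n}>0$ for every $n<s/2$.

(d) For all $\mu>0$ and $1/2<\theta<1$, there is a $\theta$-instance on which ObSTP never recovers $x$.

*Proof.* Both theorems are proved in the Appendix.

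**Remark 1 (unit weight).** At $\mu=1$ we have $\rho=2\theta^2(1+\theta)(1+3\theta)\le0.9856$ for $\theta\le2/5$. The optimal threshold of order $2s$ therefore lies in $[2/5,1/2]$. Theorem 1(c) applies for $\theta\le0.26$.

**Remark 2 (rate).** Let $r_n$ be the supremum of $\|x-x^n\|/\|x\|$ over all $\theta$-instances. Fix $\mu$ and let $\theta\to0$. Theorems 1(a), 1(b) and 2(a) give
$$r_1=\sqrt2\kappa\theta^2(1+O(\theta)),$$
and they show that $\liminf_n r_n^{1/n}$ and $\limsup_n r_n^{1/n}$ both equal $\kappa\theta^2(1+O(\theta))$. Thus $\rho$ and $\rho_*$ are each optimal to leading order. A bound without a prefactor necessarily overestimates the rate by a factor tending to at least $\sqrt2$, even at $\mu=1$.

**Remark 3 (weights).** Uniformly in $\mu$, we have $\rho=\sqrt2\kappa\theta^2(1+O(\theta))$. So all weights $1\le\mu\le(1-O(\theta))/(\sqrt2\theta^2)$ guarantee recovery. By Theorem 2(b), the order $\theta^{-2}$ is optimal for recovery. The constant $1/\sqrt2$ is optimal for a bound of the form of Theorem 1(a) whose factor stays away from $1$.

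**Remark 4 (iterations).** Theorem 2 of the arXiv version of [5] states that STP needs at most $\lceil1.5s/\ln(1/\rho_0)\rceil$ iterations. This cannot hold for small $\delta_{3s}$. For $\mu=1$, $\delta_{3s}=0.1$ and $s=100$ it gives $39$, whereas the example for Theorem 2(c) needs $50$.

**Remark 5 (order $3s$).** The hypotheses of Theorem 1 and condition (1) are not nested, but the same lemmas also cover the range (1). If $\vartheta=\theta_{3s}<1$ and
$$\rho_3:=2\vartheta(|\mu-1|+\mu\vartheta)\sqrt{\frac{1+1.62\vartheta^2}{1-\vartheta^2}}<1,$$
then $\|x_\Gamma-x^n\|\le\rho_3^n\|x_\Gamma\|/\sqrt{1-\vartheta^2}+C(\vartheta,\mu)\varepsilon$. Since $\rho_3\le\sqrt{1-\vartheta^2}\,\rho_0$, this contains the estimate of [1] up to the value of the noise constant. It is a routine refinement, included for completeness.

## IV. Numerical Results

The table evaluates the formulas above; it is not a simulation. The first two rows give sufficient bounds, rounded down. The last row gives values at which a counterexample exists.

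| $\mu$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Condition (1), on $\theta_{3s}$ | 0.534 | 0.276 | 0.183 | 0.052 | 0.005 |
| Theorem 1(a), on $\theta_{2s}$ | 0.400 | 0.318 | 0.275 | 0.176 | 0.069 |
| Theorem 2(b), (d), on $\theta_{2s}$ | 0.501 | 0.501 | 0.501 | 0.326 | 0.101 |

For each tabulated $\mu\ge2$, the new condition has both a lower order and a larger constant than (1).

## V. Conclusion

An RBOP condition of order $2s$ suffices for ObSTP. For small constants, we determined the worst-case rate to leading order, the order of the largest admissible weight, and the exact worst-case number of iterations. Two constants remain open. The threshold at unit weight lies between $2/5$ and $1/2$. The critical value of $\mu\theta^2$ for eventual recovery lies, as $\theta\to0$, between $1/\sqrt2$ and $1$.

## VI. Appendix

We track the signal energy missed by the current support, as in [2, 5], and compare selected with discarded entries, as in [3, 5]. The proof of Theorem 1(c) adapts the largest-entry argument of [7, 8]. The main additional steps are the splitting in Lemma 4, identity (6), and the count over all iterations in the proof of Theorem 1(b).

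### A. Estimates for one iteration

In parts A and B, write $x$ for $x_\Gamma$. Put $E=I-\tilde\Phi^*\Phi$ and $e(z)=E(x-z)-\xi$. The residual of $z$ is $x-z-e(z)$. Hence the oblique fit $z$ on $J$ satisfies $e(z)_J=(x-z)_J$. We repeatedly use
$$\|(Ez)_J\|\le\theta\|z\|\quad\text{if }|J\cup\operatorname{supp}z|\le2s. \tag{2}$$
Define
$$R_n=\Gamma\setminus\Gamma^n,\quad B_n=\Gamma\setminus W^n,\quad a_n=\|x_{R_n}\|,\quad b_n=\|x_{B_n}\| .$$
Note that $B_n\subseteq R_{n-1}$ and $a_0=\|x\|$.

**Lemma 1.** If $0\le Y\le X$, $A\ge0$ and $\sqrt{X^2+Y^2}\le\sqrt{A^2+Y^2}+\varepsilon$, then $X\le A+3\varepsilon$.

*Proof.* If $X>A$, then
$$X^2-A^2\le\varepsilon\big(\sqrt{X^2+Y^2}+\sqrt{A^2+Y^2}\big)\le3\varepsilon(X+A).\qquad\square$$

**Lemma 2.** Let $\eta_n=\|(x-x^n)_{\Gamma^n}\|$. For $n\ge0$,
$$\sqrt{(1-\theta^2)\eta_n^2+\|e(x^n)_{R_n}\|^2}\le\theta a_n+3\varepsilon,\qquad \|x-x^n\|\le\frac{a_n+3\varepsilon}{\sqrt{1-\theta^2}} .$$

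*Proof.* By (2) on $\Gamma\cup\Gamma^n$,
$$\sqrt{\eta_n^2+\|e(x^n)_{R_n}\|^2}\le\theta\sqrt{a_n^2+\eta_n^2}+\varepsilon .$$
Lemma 1 with $Y=\theta\eta_n$ and $A=\theta a_n$ gives the first claim. Thus $\eta_n\le(\theta a_n+3\varepsilon)/\sqrt{1-\theta^2}$. The second claim follows from $\|x-x^n\|^2=a_n^2+\eta_n^2$. $\square$

**Lemma 3.** We have $b_n\le\sqrt2\theta(1+\theta)a_{n-1}+5\varepsilon$. For $n=1$ the factor $1+\theta$ may be omitted.

*Proof.* Write $T=\Gamma^{n-1}$, $R=R_{n-1}$, $B=B_n$, $a=a_{n-1}$, $\eta=\eta_{n-1}$ and $e=e(x^{n-1})$. Let $g$ be the residual of $x^{n-1}$, and let $D=\Delta^n\setminus(\Gamma\cup T)$.

Since $|\Delta^n\setminus\Gamma|\ge|B|$ and $g_T=0$, step 1 gives $\|g_B\|\le\|g_D\|$. Also $g_B=x_B-e_B$ and $g_D=-e_D$. Therefore
$$b_n\le\|e_B\|+\|e_D\| . \tag{3}$$

Write $e=Ex_R+E(x-x^{n-1})_T-\xi$. Apply (2) to the first term on $B\cup D$, and to the second term on $B$ and $D$ separately. For $0\le t\le1$ this gives
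$$(1-t)\|e_B\|+\|e_D\|\le\sqrt{1+(1-t)^2}\,(\theta a+\varepsilon)+(2-t)\theta\eta .$$
If $n=1$, then $\eta=0$, and $t=0$ proves the claim. Otherwise take $t=2\theta$. Cauchy–Schwarz and Lemma 2 give
$$t\|e_B\|+(2-t)\theta\eta\le\frac{2\sqrt2\,\theta}{\sqrt{1+\theta}}(\theta a+3\varepsilon),$$
and the fraction is less than $1$. Adding the two bounds,
$$b_n\le\sqrt2\theta\Big(\sqrt{(1-\theta)^2+\theta^2}+\frac{2\theta}{\sqrt{1+\theta}}\Big)a+5\varepsilon .$$
The bracket equals
$$1+\theta+\frac{\theta^2}{1-\theta+\sqrt{(1-\theta)^2+\theta^2}}-\frac{2\theta^2}{1+\theta+\sqrt{1+\theta}} .$$
For $\theta\le2/5$, the first denominator exceeds $1.3$ and the second is below $2.6$. So the bracket is at most $1+\theta$. $\square$

In the next two lemmas we drop the index $n$ from $W,U,B,b,\tilde x,u,v$. Put
$$h=x-\tilde x,\quad w=\tilde x-u,\quad k=x-u=h+w,\quad p=\|k_\Gamma\|,\quad q=\|k_{U\setminus\Gamma}\|=\|\tilde x_{U\setminus\Gamma}\| .$$

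**Lemma 4.** We have $\|w\|\le(\sqrt2\theta b+\varepsilon)/(1-\theta)$ and $p+\sqrt2q\le(1+3\theta)b+9\varepsilon$.

*Proof.* We have $h=x_B+h_W$ and $h_W=(Eh-\xi)_W$. Splitting $W$ into two sets of size at most $s$ gives $\|(Ex_B)_W\|\le\sqrt2\theta b$. Hence $(1-\theta)\|h_W\|\le\sqrt2\theta b+\varepsilon$. As $u$ is a best $s$-sparse approximation of $\tilde x$, we have $\|w\|\le\|\tilde x-x_W\|=\|h_W\|$. This proves the first claim.

Choose $Z\subseteq W\setminus(\Gamma\cup U)$ of size $\max(0,|\Gamma\cup W|-2s)$. This is possible because $|\Gamma\cup U|\le2s$. Then $|Z|\le|B|$, and $V=W\setminus Z$ satisfies $|B\cup V|\le2s$. Let $P=(\Gamma\cap W)\setminus U$ and
$$c=\|h_{\Gamma\cap W}\|,\quad d=\|\tilde x_P\|,\quad \zeta=\|h_Z\|=\|\tilde x_Z\|,\quad G=\|h_V\| .$$
Since $|U\setminus\Gamma|=|P|+|B|\ge|P|+|Z|$, step 4 gives the first of the following inequalities. The other two follow from the definitions:
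$$d^2+\zeta^2\le q^2,\qquad c^2+q^2\le G^2,\qquad p^2\le b^2+(c+d)^2. \tag{4}$$

Split $h=(x_B+\frac12h_V)+(h_Z+\frac12h_V)$. Inequality (2) applies to each part on $V$, so
$$G\le\theta\sqrt{b^2+G^2/4}+\theta\sqrt{\zeta^2+G^2/4}+\varepsilon\le\theta\sqrt{2b^2+2\zeta^2+G^2}+\varepsilon .$$
Apply Lemma 1 with $Y^2=\theta^2(2\zeta^2+G^2)\le0.48G^2$ and $X^2=G^2-Y^2$. Together with (4), it gives
$$0.84c^2+0.52q^2+0.32d^2\le(1-\theta^2)G^2-2\theta^2\zeta^2\le(\sqrt2\theta b+3\varepsilon)^2 .$$
Write the left side as $0.32t^2$ with $t\ge0$. Then $t\le2.5\theta b+5.31\varepsilon$. By Cauchy–Schwarz,
$$(c+d)^2\le\Big(\frac1{0.84}+\frac1{0.32}\Big)(0.32t^2-0.52q^2)\le1.39t^2-2q^2. \tag{5}$$

If $t=0$, the second claim is immediate. Otherwise consider, for $r\ge0$, the convex nondecreasing function
$$\psi(r)=\sqrt{b^2+r^2(c+d)^2/t^2}+\sqrt2\,rq/t .$$
We have $\psi(0)=b$. By (5), $\psi(b)\le\sqrt{4.78}\,b\le2.2b$, and $\psi$ has Lipschitz constant at most $\sqrt{2.78}<1.67$. Since $2.5\theta\le1$,
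$$p+\sqrt2q\le\psi(t)\le\psi(2.5\theta b)+9\varepsilon\le(1+3\theta)b+9\varepsilon.\qquad\square$$

**Lemma 5.** We have $a_n\le\lambda b_n+8\nu\varepsilon$.

*Proof.* Let $f=e(u)=e(\tilde x)+Ew$, so that $v=u+\mu(k-f)$. Outside $U$ we have $v=\mu(x-f)$. On $U$ we have $k=h=e(\tilde x)$, and so $k-f=-Ew$. Consequently
$$v=\Lambda(x-f)-(\mu-1)(Ew)_U, \tag{6}$$
where $\Lambda$ is diagonal, with entries $1$ on $U$ and $\mu$ elsewhere.

Let $R=R_n$ and $D=\Gamma^n\setminus\Gamma$. These sets have equal size, so $\|v_R\|\le\|v_D\|$. Insert (6) and divide by $\min(1,\mu)$, noting that $|\mu-1|/\min(1,\mu)=\nu-1$. This gives
$$a_n\le\|f_R\|+\nu\|f_D\|+\sqrt2(\nu-1)\|(Ew)_U\| .$$
By (2) on $W$, the last norm is at most $\theta\|w\|$.

Now write $f=Ek_\Gamma+Ek_{U\setminus\Gamma}-\xi$. Apply (2) to the first term on $R\cup D$, and to the second on $R$ and $D$ separately:
$$\|f_R\|+\nu\|f_D\|\le\kappa(\theta p+\varepsilon)+(1+\nu)\theta q\le\kappa\theta(p+\sqrt2q)+\kappa\varepsilon .$$
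By Lemma 4, the resulting coefficient of $b$ is $\lambda$. The coefficient of $\varepsilon$ is at most $4.6\kappa+(\nu-1)\le8\nu$. $\square$

### B. Proof of Theorem 1

**(a)** Since $\lambda\le1.8\nu$, Lemmas 3 and 5 give
$$a_n\le\rho a_{n-1}+17\nu\varepsilon, \tag{7}$$
with $\rho/(1+\theta)$ in place of $\rho$ when $n=1$. Hence
$$a_n\le\frac{\rho^na_0}{1+\theta}+\frac{17\nu\varepsilon}{1-\rho}.$$
Apply Lemma 2, using $(1-\theta^2)^{-1/2}\le\min(1+\theta,\,1.1)$.

**(b)** Here $\theta<0.12$, $\rho\le\lambda^2\le1/36$ and $\rho_*<0.05$. Fix $n$. By Lemma 2, it suffices to prove
$$a_n\le1.65\,\rho_*^na_0+68\nu\varepsilon. \tag{8}$$
If $a_j\le68\nu\varepsilon$ for some $j\le n$, then (7) preserves this bound and (8) follows. Otherwise (7) gives $a_j\le\frac43\rho a_{j-1}\le a_{j-1}/2$ for $1\le j\le n$.

Define $Q_j=\bigcup_{i=j}^nR_i$, so that $\|x_{Q_j}\|^2\le\frac43a_j^2$. For $1\le j\le n$, let $F_j=B_j\setminus Q_j$. These indices are missed by $W^j$ but belong to all of $\Gamma^j,\dots,\Gamma^n$. Since $F_j\subseteq Q_{j-1}\setminus Q_j$, the sets $F_j$ are disjoint. Let $F$ be their union and put $q_j=|F_j|/|F|$, with $q_j=0$ if $F$ is empty. Then $\sum_jq_j\le1$.

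Fix $j$. Let $g$ be the residual of $x^{j-1}$, and let $e=e(x^{j-1})$. The set $\Delta^j\setminus(\Gamma\setminus F)$ has at least $|F|$ elements, and every entry of $g$ on it dominates every entry on $F_j$. Remove from it the elements of $\Gamma^{j-1}$, where $g$ vanishes, and call the result $D$. Then
$$\|g_{F_j}\|\le\sqrt{q_j}\,\|g_D\| .$$

We have $D\cap\Gamma\subseteq Q_j$. Indeed, $D\cap\Gamma\subseteq F$, the sets $F_i$ with $i<j$ lie in $\Gamma^{j-1}$, the set $F_j$ misses $\Delta^j$, and the sets $F_i$ with $i>j$ lie in $Q_j$. Since $g=x-e$ on the disjoint sets $F_j$ and $D$,
$$b_j\le\|x_{F_j}\|+\|x_{Q_j}\|\le\sqrt{1+q_j}\,\|e_{F_j\cup D}\|+2\|x_{Q_j}\| .$$
Splitting $e$ as in Lemma 3 and using Lemma 2,
$$\|e_{F_j\cup D}\|\le\theta a_{j-1}+\sqrt2\theta\eta_{j-1}+\varepsilon\le\theta(1+2\theta)a_{j-1}+2\varepsilon .$$
Thus $b_j\le\sqrt{1+q_j}\,\theta(1+2\theta)a_{j-1}+3a_j+3\varepsilon$. Insert this in Lemma 5 and use $1-3\lambda\ge1/2$:
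$$a_j\le\sqrt{1+q_j}\,\rho_*a_{j-1}+17\nu\varepsilon .$$
As $\prod_j\sqrt{1+q_j}\le\exp(1/2)<1.65$, iteration gives (8).

**(c)** Let $d_0,d_1,d_2,\dots$ be the sequence $a_0,b_1,a_1,b_2,\dots$. Each $d_j$ is the norm of $x$ on a subset of $\Gamma$. Since $\sqrt2\theta(1+\theta)\le\lambda\le2/3$, Lemmas 3 and 5 give $d_{j+1}\le\frac23d_j+8\nu\varepsilon$.

We show by induction that $d_j\le\max(\sigma_j,240\nu\varepsilon)$. This is clear for $j=0$. If it holds for $j$, then $d_{j+1}\le0.7\max(\sigma_j,240\nu\varepsilon)$, so we may assume $0<d_{j+1}\le0.7\sigma_j$. If the subset defining $d_{j+1}$ avoids the $j+1$ largest entries of $x$, then $d_{j+1}\le\sigma_{j+1}$. Otherwise the $(j+1)$-st largest modulus is at most $d_{j+1}$, and
$$\sigma_{j+1}^2\ge\sigma_j^2-d_{j+1}^2\ge d_{j+1}^2 .$$
This completes the induction. Now apply Lemma 2 to $a_n=d_{2n}$. $\square$

**Proof of Remark 5.** We have $2\vartheta^2\le\rho_3<1$. So the argument of Lemma 2 applies with $\vartheta$ on $\Gamma\cup W^n$, to both $x^{n-1}$ and $\tilde x^n$. With (3), it gives
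$$b_n\le\sqrt2\vartheta a_{n-1}+O(\varepsilon),\qquad \|h_W\|\le\frac{\vartheta b_n}{\sqrt{1-\vartheta^2}}+O(\varepsilon).$$
By (4), $\|k\|^2\le b_n^2+(c+q)^2+q^2\le b_n^2+2.62\|h_W\|^2$. This is the golden-ratio bound for thresholding [9, 10]. Finally, $x-v=(1-\mu)k+\mu f$, so with $R,D$ as in Lemma 5,
$$a_n\le\sqrt2\|(x-v)_{R\cup D}\|\le\sqrt2(|\mu-1|+\mu\vartheta)\|k\|+O(\varepsilon).$$
Hence $a_n\le\rho_3a_{n-1}+O(\varepsilon)$, with constants depending only on $\vartheta$ and $\mu$. Conclude by Lemma 2 with $\vartheta$ in place of $\theta$. $\square$

### C. Proof of Theorem 2

We specify $M=I-E$ and take $\Phi=I$, $\tilde\Phi=M^*$, except in (c). The residual of $z$ is then $M(x-z)$. To make an example underdetermined, take the direct sum of both matrices with one wide matrix whose $\delta_{2s}$ is at most $\theta$, and extend $x$ by zero. The iterates do not change.

**(a) Construction.** Constants in $O(\cdot)$ depend only on $\mu$. Let $\delta>0$ be small and put $K=\lfloor(4\nu\kappa\delta)^{-2}\rfloor$. Partition $\Gamma$ into sets $L_0,\dots,L_{2n}$ with $|L_i|=K^{2n-i}$. Let $x$ equal a constant $\gamma_i>0$ on $L_i$, chosen so that $\alpha_i=\|x_{L_i}\|$ satisfies
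$$\alpha_0=1,\quad\alpha_1=\sqrt2\delta,\quad\alpha_{2j}=\kappa\delta\alpha_{2j-1},\quad\alpha_{2j+1}=\delta\alpha_{2j}\qquad(j\ge1).$$
Then $\alpha_{i+1}\le\kappa\delta\alpha_i$ and $\gamma_{i+1}\le\gamma_i/(4\nu)$. Write $x_{\ge i}=\sum_{l\ge i}x_{L_l}$.

Let $\chi=1$ if $\mu\ge1$, and $\chi=0$ otherwise. For $1\le j\le n$, take pairwise disjoint sets $Z_j,Y_j$ outside $\Gamma$, with $|Z_j|=\sum_{i\ge2j}|L_i|$. Put $J_j=L_{2j}$ if $\chi=1$, and $J_j=Z_j$ otherwise. The size of $Y_j$ is chosen so that $S_j=L_{2j-2}\cup J_j\cup Y_j$ has $s$ elements. Set
$$\beta=\kappa^{-2},\quad t_j=(1+\delta)\nu\beta\gamma_{2j},\quad\tau_1=\tfrac12(1+\delta)\gamma_1,\quad\tau_j=\delta\alpha_{2j-1}/\sqrt s\ \ (j\ge2).$$

The vectors
$$z_{2j}=x_{\ge2j},\qquad z_{2j-1}=x_{\ge2j-1}-\chi(1-\beta)x_{L_{2j}}$$
form a basis of the span of the $x_{L_i}$. Let $M$ fix $z_{2n}$ and the orthogonal complement of this span. For $1\le j\le n$, define
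$$Mz_{2j-2}=x_{L_{2j-2}}+\tau_j\mathbf 1_{J_j\cup Y_j}+\tfrac12[j=1]\,x_{L_1},$$
$$Mz_{2j-1}=x_{L_{2j-1}}+(1-\chi)(1-\beta)x_{L_{2j}}+t_j\mathbf 1_{Z_j},$$
where $[j=1]$ is $1$ for $j=1$ and $0$ otherwise.

*The iterates.* We claim that
$$\Gamma^j=L_0\cup\dots\cup L_{2j-1}\cup Z_j,\qquad x-x^j=z_{2j}.$$
This holds for $j=0$ with $Z_0=\varnothing$. Assume it for $j-1$. Step 1 selects $S_j$. Next,
$$x-\tilde x^j=z_{2j-1}-(1-\chi)t_j\mathbf 1_{Z_j},$$
because the vector $\tilde x^j$ so defined is supported in $W^j$ and its residual vanishes there. It is $s$-sparse, so $u^j=\tilde x^j$. Using $\nu^2\beta=1-\beta$, the nonzero entries of $v^j$ are:

- $\gamma_i$ on $L_i$ for $i\le2j-2$, and $\mu\gamma_{2j-1}$ on $L_{2j-1}$, all at least $4\gamma_{2j}$;
- $(1+\delta)\min(1,\mu)(1-\beta)\gamma_{2j}$ on $Z_j$;
- $\min(1,\mu)(1-\beta)\gamma_{2j}$ on $L_{2j}$.

The first two groups contain exactly $s$ entries, which gives the stated $\Gamma^j$. Since $Mz_{2j}$ vanishes on $\Gamma^j$, the claim follows. In particular,
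$$\|x-x^n\|=\alpha_{2n}=\sqrt2(\kappa\delta^2)^n .$$

*The norm of $E$.* For $i<2n$ we can write $Ez_i=f_i+g_i+x_{\ge i+2}$, where
$$f_0=\tfrac12x_{L_1}-\tau_1\mathbf 1_{Y_1},\qquad f_{2j-1}=\beta x_{L_{2j}}-t_j\mathbf 1_{Z_j},\qquad f_{2j}=x_{L_{2j+1}},$$
$$g_0=-\tau_1\mathbf 1_{J_1},\qquad g_{2j-1}=0,\qquad g_{2j}=-\tau_{j+1}\mathbf 1_{J_{j+1}\cup Y_{j+1}}\qquad(j\ge1).$$
We have $|Y_1|\le(1+O(\delta^2))|L_1|$, $|J_1|=O(\delta^2)|L_1|$ and $|Z_j|=(1+O(\delta^2))|L_{2j}|$. So the vectors $f_i/\alpha_i$ have disjoint supports and norms at most $\delta+O(\delta^2)$. The vectors $g_i/\alpha_i$ have disjoint supports and norms $O(\delta^2)$.

In the orthonormal basis $x_{L_l}/\alpha_l$, the matrix with columns $x_{\ge i+2}/\alpha_i$ has entries at most $(\kappa\delta)^{l-i}$ for $l\ge i+2$, and zeros elsewhere. Summing over diagonals, its norm is $O(\delta^2)$. Likewise, the matrix with columns $z_i/\alpha_i$ is within $O(\delta)$ of the identity. Therefore $\|E\|\le\delta+O(\delta^2)$, uniformly in $n$.

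Choose $\delta=\theta-O(\theta^2)$ so that $\|E\|\le\theta$. Since $\|x\|=1+O(\delta^2)$, part (a) follows.

**(b) One iteration.** Take $s=2$, $N=4$ and $x=(1,\beta,0,0)$ with $1/(\mu\theta)<\beta<\sqrt2\theta$. Let
$$E\mathbf e_1=\theta(\mathbf e_2-\mathbf e_3)/\sqrt2,\qquad E\mathbf e_2=-\theta\mathbf e_4,\qquad E\mathbf e_3=E\mathbf e_4=0 .$$
Then $\|E\|=\theta$ and $Mx=(1,\beta-\theta/\sqrt2,\theta/\sqrt2,\theta\beta)$. So $W^1=\{1,3\}$, $u^1=\mathbf e_1$ and $v^1=(1,\mu\beta,0,\mu\theta\beta)$. Hence $\Gamma^1=\{2,4\}$, and $\|x-x^1\|\ge1\ge(1-\theta^2)\|x\|$.

*A cycle.* Let $K=\lceil\theta^{-2}\rceil-1$ and $s=K+2$. Since $K/(K+1)\ge1-\theta^2$, we can choose $0<\delta<\theta$ with
$$\mu\delta^2/\sqrt{K+1}>1/\sqrt K>\delta. \tag{9}$$
Use indices $1,2,3,4$ and further disjoint sets $A,Z_1,Z_2$ of sizes $K,K+1,K+1$. Let $\mathbf a,\mathbf z_1,\mathbf z_2$ be their indicator vectors, normalized to length one. For small $\eta>0$, define
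$$E\mathbf a=\tfrac\delta2(\mathbf e_1+\mathbf e_2-\mathbf e_3-\mathbf e_4),\qquad E\mathbf e_1=-\delta\mathbf z_1,\qquad E\mathbf e_2=-\delta\mathbf z_2-\eta\mathbf e_1,$$
and let $E$ vanish on the orthogonal complement of $\mathbf a,\mathbf e_1,\mathbf e_2$. Then $\|E\|\le\delta+\eta\le\theta$. Take $x=\mathbf a+\beta(\mathbf e_1+\mathbf e_2)$ with $\beta=\delta(1-3\eta/4)$.

Suppose that $\Gamma^n$ is empty or is one of the sets $T_i=\{i\}\cup Z_i$. Put $h=x-x^n$. The residual $g$ equals $1/\sqrt K$ on $A$ and $\delta/2$ at indices $3$ and $4$. Its modulus is below $\delta/2$ on $Z_1\cup Z_2$. Moreover,
$$g_1=h_1-\delta/2+\eta h_2,\qquad g_2=h_2-\delta/2 .$$

- If $\Gamma^n=\varnothing$, then $h_1=h_2=\beta$, so $g_1>\delta/2>g_2>0$. Step 1 selects $A$, the index $1$, and one of $3,4$.
- If $\Gamma^n=T_1$, then $g_1=0<g_2<\delta/2$. Step 1 selects $A\cup\{3,4\}$.
- If $\Gamma^n=T_2$, then $h_2=\delta/2$ and $g_1=\delta/2-\eta\delta/4$. Step 1 again selects $A\cup\{3,4\}$.

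Thus $W^{n+1}$ misses exactly one index $i$ of $\Gamma$, namely $2$, $2$ and $1$ respectively, and it is disjoint from $Z_i$. The residual of $x-\beta\mathbf e_i$ is $O(\eta)$ on $W^{n+1}$. So $\tilde x^{n+1}$ and $u^{n+1}$ both equal $x-\beta\mathbf e_i+O(\eta)$, and
$$v^{n+1}=\mathbf a+\delta\mathbf e_{3-i}+\mu\delta\mathbf e_i+\mu\delta^2\mathbf z_i+O(\eta).$$
By (9), $\Gamma^{n+1}=T_i$ when $\eta$ is small. The supports alternate between $T_2$ and $T_1$ and never meet $A$.

**(c)** Let $\Gamma=\{1,\dots,s\}$. Take disjoint sets $Y_1,\dots,Y_s$ of size $s$ outside $\Gamma$, with normalized indicator vectors $\mathbf y_i$. Put
$$E=\theta\sum_i(\mathbf e_i\mathbf y_i^*+\mathbf y_i\mathbf e_i^*),\qquad\Phi=\tilde\Phi=(I-E)^{1/2}.$$
Then $\delta_{2s}=\delta_{3s}=\theta$. Let $x_i=\gamma^i$ on $\Gamma$, where $0<\gamma<\min(\theta/\sqrt s,1/\mu)$.

The residual of $x_{\{1,\dots,i-1\}}$ is $\sum_{l\ge i}x_l(\mathbf e_l-\theta\mathbf y_l)$. Its largest entry is at $i$, followed by the $s$ entries on $Y_i$. So, from this estimate, step 1 selects $i$ and part of $Y_i$, while step 6 selects $\{1,\dots,i\}$ and part of $Y_i$. The matrix $M$ is block diagonal over the sets $\{l\}\cup Y_l$, so in either case the next fit is $x_{\{1,\dots,i\}}$. By induction, $x^n=x_{\{1,\dots,2n\}}$ for $2n<s$.

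**(d)** We use a rank-one perturbation of a multiple of the identity, a standard source of counterexamples (see [11]). Choose $\delta>1/2$ and an integer $k$ with $\delta(1+4/k)<\theta$. Let $s=k+2$. Use indices $1,2$ and further disjoint sets $A,P,Y$ of sizes $k,2k+2,k+1$. Fix $T\subset P$ of size $k$.

On $A\cup P$, let $E$ be the block $\delta(\mathbf 1\mathbf 1^*/k-I)$. Its principal submatrices of size at most $2s$ have norm at most $\delta(1+4/k)$. Let the only other nonzero columns be $E\mathbf e_1=-\eta\mathbf 1_Y$ and $E\mathbf e_2=-\eta\mathbf 1_T$, with $\eta>0$ so small that $\theta_{2s}\le\theta$. Take $x=H^2\mathbf e_1+H\mathbf e_2+\mathbf 1_A$ with $H$ large. Then $W^1=\{1\}\cup Y$, $u^1=H^2\mathbf e_1$ and $\Gamma^1=\{1,2\}\cup T$.

For $J\subseteq P$ with $|J|\ge k$, the fit on $\{1,2\}\cup J$ has error $\mathbf 1_A+c\mathbf 1_J$, where
$$c=\frac{\delta}{1+\delta-\delta|J|/k}\ge\delta .$$
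Consider any vector with error $\mathbf 1_A+c\mathbf 1_J$, where $|J|=k$ and $c\ge\delta$. Its residual equals $1-\delta c$ on $A$, vanishes on $Y\cup\{1,2\}$, and equals $-\delta(1+c)$ on the $s$ indices of $P\setminus J$. Since $\delta+2\delta^2>1$, we have $\delta(1+c)>|1-\delta c|$.

Suppose $\Gamma^n$ consists of $1$, $2$ and $k$ indices of $P$. The observation applies to $x^n$, so $W^{n+1}=\{1,2\}\cup P$. For large $H$, step 4 keeps $1$, $2$ and $k$ indices of $P$, so the observation also applies to $u^{n+1}$. Hence $\Gamma^{n+1}$ has the same form as $\Gamma^n$, and no support ever meets $A$. $\square$

## References

[1] Y. Liu. Perturbation analysis of ObSTP for compressed sensing.

[2] W. Dai, O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. IEEE Trans. Inf. Theory, 2009, 55(5): 2230–2249.

[3] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J. Numer. Anal., 2011, 49(6): 2543–2563.

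[4] K. Lee, Y. Bresler, M. Junge. Oblique pursuits for compressed sensing. IEEE Trans. Inf. Theory, 2013, 59(9): 6111–6141.

[5] C.-B. Song, S.-T. Xia, X.-J. Liu. Subspace thresholding pursuit: a reconstruction algorithm for compressed sensing. arXiv:1311.0121.

[6] P. Jain, A. Tewari, I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774.

[7] J.-L. Bouchot, S. Foucart, P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. Appl. Comput. Harmon. Anal., 2016, 41(2): 412–435.

[8] S. Satpathi, M. Chakraborty. On the number of iterations for convergence of CoSaMP and subspace pursuit algorithms. arXiv:1404.4927.

[9] J. Shen, P. Li. A tight bound of hard thresholding. J. Mach. Learn. Res., 2018, 18(208): 1–42.

[10] Y.-B. Zhao, Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.

[11] M. E. Davies, R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory, 2009, 55(5): 2203–2214.
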